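# Distribution-Free Analysis of Bellman Residual Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Bellman residual minimization in a $d$-dimensional linear space when the features are only assumed to be square integrable. The data are $n$ states drawn i.i.d. from a distribution $\mu$, each with its reward and two next states. In regression, truncation gives an excess risk of order $d/n$ in this generality. Our main result is that, when $\mu$ is stationary, the minimax excess Bellman residual is $(d/n)^{\beta_\gamma+o(1)}$, with an exponent that depends on the discount factor $\gamma$. We give a variational formula for $\beta_\gamma$. It equals $1$ if and only if $\gamma\le\sqrt2-1$, and it is asymptotic to $(1.408\ldots)\sqrt{1-\gamma}$ as $\gamma\to1$. The upper bound uses an explicit soft truncation, and the lower bound holds for all estimators, even with unlimited calls to a generative model. We also derive bounds for non-stationary $\mu$ and for policy iteration whose estimation terms depend on the features only through $d$.

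**Keywords:** Markov decision processes, Bellman residual minimization, truncation, distribution-free bounds, minimax rates

## 1. Introduction

Bellman residual minimization (BRM) evaluates a policy $\pi$ by searching a function space $\mathcal F$ for a function with small residual $\mathcal B(f)=\|f-\mathcal T^\pi f\|_\mu^2$ (Schweitzer and Seidmann, 1985; Baird, 1995). With two independent next states per sampled state, $\mathcal B$ has an unbiased empirical version $\mathcal B_n$. Maillard et al. (2010) proved that, in a linear space, the minimizer of $\mathcal B_n$ has residual at most $\inf_{\mathcal F}\mathcal B+O(1/\sqrt n)$. Their constant grows with the sup-norm of the features and with the inverse of the smallest eigenvalue of the Gram matrix.

**Motivation.** Linear regression needs neither quantity. With bounded responses, truncated least squares satisfies an oracle inequality for every design distribution (Györfi et al., 2002, Theorem 11.3), and an excess risk of $O(d/n)$ is attainable (Forster and Warmuth, 2002; Mourtada et al., 2021). Maillard et al. set this approach aside because truncating a function can increase its residual. This leaves open whether the obstacle belongs to one proof technique or to the problem.

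Later work does not decide this. The double-sampling bounds of Duan et al. (2021) concern uniformly bounded classes. The $O(1/n)$ rate of Kang and Jang (2026) for soft BRM assumes curvature conditions and bounded gradients. The lower bounds of Mou et al. (2020) and Amortila et al. (2023) concern the distance to the value function when each state has a single next state.

**Contribution.** We ask how fast $\inf_{\mathcal F}\mathcal B$ can be approached uniformly over all $d$-dimensional spaces. For stationary $\mu$ we determine the exact exponent of the rate (Theorems 8 and 9). The regression exponent survives up to $\gamma=\sqrt2-1$ and no further. For $\gamma$ near $1$, an excess residual $\epsilon$ requires $d\,\epsilon^{-\Theta(1/\sqrt{1-\gamma})}$ states as $\epsilon\to0$.

Competing with a constant multiple of $\inf_{\mathcal F}\mathcal B$ does not remove the difficulty. The smallest multiple attainable with a sample size polynomial in the horizon is $1/(1-\gamma)$, up to logarithms (Theorem 10).

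Section 2 fixes the notation. Section 3 proves the upper and lower bounds for policy evaluation, and Section 4 treats policy iteration.

## 2. Preliminaries

We consider a Markov decision process with a standard Borel state space $\mathcal X$, finitely many actions, rewards bounded in absolute value by $R$, and discount factor $\gamma\in(0,1)$. We write $h=1-\gamma$ and $V_{\max}=R/h$. The norm of $L^p(\mu)$ is $\|\cdot\|_p$, while $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$. Signed powers are written $t^{[a]}=\operatorname{sign}(t)|t|^a$, with $0^{[a]}=0$. The letter $c$ denotes absolute constants.

**Value functions.** A policy $\pi$ induces a kernel $P$ and a reward function $r$. With $L=I-\gamma P$, its value function solves $LV^\pi=r$, and $\mathcal B(f)=\|Lf-r\|^2$. The adjoint of $L$ in $L^2(\mu)$ is $L^*$.

**Assumption 1** *There are known constants $\kappa<\infty$ and $\xi>0$ such that $\mu P\le\kappa\mu$ and $\|Lf\|^2\ge\xi\|f\|^2$ for all $f\in L^2(\mu)$.*

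This assumption is in force throughout and does not involve the features. Necessarily $\xi\le1\le\kappa$, and Jensen's inequality gives $\|Pf\|_p\le\kappa^{1/p}\|f\|_p$. In the notation of Maillard et al., one may take $\xi=h^2/C^\pi(\mu)^2$. If $\mu$ is stationary, we take $\kappa=1$ and $\xi=h^2$.

**Approximation space.** The space $\mathcal F$ consists of the functions $f_\alpha=\sum_{i=1}^d\alpha_i\varphi_i$, where $\varphi_1,\dots,\varphi_d\in L^2(\mu)$ are arbitrary. We assume $n\ge d$ and, for $\delta\in(0,1)$, put
$$\omega=\frac{d\log(en/d)+\log(1/\delta)}{n}.$$

## 3. Distribution-Free Bellman Residual Minimization for Policy Evaluation

### 3.1 The Truncated Empirical Bellman Residual Solution

Let $X_1,\dots,X_n$ be i.i.d. from $\mu$, and let $Y_i,Y_i'$ be independent draws from $P(\cdot|X_i)$. Define $\|g\|_n^2=\frac1n\sum_i g(X_i)^2$ and
$$\mathcal B_n(g)=\frac1n\sum_{i=1}^n\big[g(X_i)-\gamma g(Y_i)-r(X_i)\big]\big[g(X_i)-\gamma g(Y_i')-r(X_i)\big].$$

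A *truncation at level* $T\ge R$ is a continuous nondecreasing map $\tau:\mathbb R\to[-T,T]$. Given $\tau$, let $\mathcal G=\{\tau\circ f_\alpha:\alpha\in\mathbb Q^d\}$. We choose $(\hat g_1,\hat g_2)\in\mathcal G^2$ minimizing
$$\mathcal B_n(g_1)+\mathcal B_n(g_2)-\tfrac{\xi}{8}\|g_1-g_2\|_n^2 \tag{1}$$
up to an error $T^2/n$, and return $\hat f=(\hat g_1+\hat g_2)/2$. This is a two-point form of $Q$-aggregation (Lecué and Rigollet, 2014). Aggregation over a truncated linear class is used for regression by Mourtada et al. (2021).

### 3.2 Finite-Sample Analysis

The estimation error is controlled by standard tools (the proof is in Appendix A).

**Lemma 1** *For any truncation $\tau$ at level $T$, with probability at least $1-\delta$,*
$$\mathcal B(\hat f)\le\inf_{f\in\mathcal F}\mathcal B(\tau\circ f)+c\,\kappa T^2\omega/\xi .$$

It remains to compare $\mathcal B(\tau\circ f)$ with $\mathcal B(f)$. We begin with the usual hard truncation.

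**Lemma 2** *Let $\mu$ be stationary, $f\in L^2(\mu)$ and $\bar f=\max(-T,\min(T,f))$.*

*(i) If $T\ge V_{\max}$, then $\mathcal B(\bar f)\le 6\mathcal B(f)/h$.*

*(ii) If $\gamma<\sqrt2-1$ and $T\ge(1+\gamma)R/(1-2\gamma-\gamma^2)$, then $\mathcal B(\bar f)\le\mathcal B(f)$.*

**Proof** Put $w=f-\bar f$, so that $\langle\bar f,w\rangle=T\|w\|_1$.

For (i), we have $\langle L\bar f-r,w\rangle\ge(hT-R)\|w\|_1\ge0$. Hence $E=\langle Lw,w\rangle$ satisfies $h\|w\|^2\le E\le\sqrt{\mathcal B(f)}\,\|w\|$, and so $E\le\mathcal B(f)/h$. Since $\|\gamma Pw\|\le\|w\|$, expanding the square gives $\|Lw\|^2\le2E$. Therefore $\mathcal B(\bar f)\le(1+\sqrt{2/h})^2\mathcal B(f)\le6\mathcal B(f)/h$.

For (ii),
$$\mathcal B(f)-\mathcal B(\bar f)\ge2\langle L\bar f-r,Lw\rangle\ge2\big[(1-2\gamma-\gamma^2)T-(1+\gamma)R\big]\|w\|_1\ge0.\qquad\blacksquare$$

**Soft truncation.** For $\beta\in[0,1)$ we always write $p=2/(1-\beta)$ and $\theta=p-2=p\beta$. Define
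$$\lambda_\beta(P,\mu)=\inf_{0\ne f\in L^p(\mu)}\frac{\langle Lf,Lf^{[p-1]}\rangle}{\|f\|_p^p}=\inf_{0\ne F\in L^2(\mu)}\frac{\langle LF^{[1-\beta]},LF^{[1+\beta]}\rangle}{\|F\|^2}. \tag{2}$$
The two forms are related by $F=f^{[p/2]}$. Constant functions show that $\lambda_\beta\le h^2$.

Nonnegativity of $\lambda_\beta$ is the $L^p$-dissipativity of $-L^*L$ (Lumer and Phillips, 1961), a property studied for elliptic operators by Cialdea and Maz'ya (2005). The next lemma shows that when $\lambda_\beta>0$, the map
$$\tau_{T,\theta}(t)=\frac{t}{(1+|t/T|^\theta)^{1/\theta}},$$
known in signal processing as Rapp's limiter, increases the residual by at most $O(T^{-\theta})$, uniformly over all functions.

**Lemma 3** *Let $0<\beta<1$, $0<\lambda\le\lambda_\beta(P,\mu)$ and $T_0=2\kappa R/\lambda$. For every $f\in L^2(\mu)$ and $T>0$,*
$$\mathcal B(\tau_{T,\theta}\circ f)\le\mathcal B(f)+\frac{\lambda}{\beta}\,T_0^2\,(T_0/T)^\theta .$$

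**Proof** The map $\tau_{T,\theta}$ is $1$-Lipschitz and $\mathcal B$ is continuous on $L^2(\mu)$, so we may assume that $f$ is bounded. The functions $f_s=f(1+\theta s|f|^\theta)^{-1/\theta}$ satisfy $f_0=f$ and $\partial_sf_s=-f_s^{[p-1]}$.

Let $y=\|f_s\|_p$. Then $\|Lf_s^{[p-1]}\|_1\le2\kappa y^{p-1}$, and (2) gives
$$\frac{d}{ds}\mathcal B(f_s)=-2\langle Lf_s-r,Lf_s^{[p-1]}\rangle\le2\lambda(T_0y^{p-1}-y^p)\le\frac{2\lambda T_0^p}{p},$$
where the last step is Young's inequality. At $s=T^{-\theta}/\theta$ we have $f_s=\tau_{T,\theta}\circ f$. Integrating and using $2/(p\theta)\le1/\beta$ proves the claim. ∎

A positive $\beta$ is always admissible. The proof is an analytic perturbation argument in the manner of Shneiberg (1974).

**Lemma 4** *For all $\beta\in[0,1)$, $\lambda_\beta(P,\mu)\ge\xi-8\kappa\beta^2$.*

**Proof** By density it suffices to consider a simple function $F$ with $\|F\|=1$. The function $G(z)=\int LF^{[1-z]}\,LF^{[1+z]}\,d\mu$ is analytic and even on the unit disc, and $G(0)\ge\xi$. The norm of $L$ on $L^q(\mu)$ is at most $2\kappa^{1/q}$. Hölder's inequality with exponents $2/(1\mp\operatorname{Re}z)$ therefore gives $|G(z)|\le4\kappa$. Since $G-G(0)$ vanishes to second order at $0$, Schwarz's lemma yields $|G(z)-G(0)|\le8\kappa|z|^2$. ∎

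**Theorem 5** *Let $\beta,\lambda,T_0$ be as in Lemma 3, and suppose $\omega\le1$. Use the truncation $\tau_{T,\theta}$ with $T=T_0\omega^{-1/p}$. Then, with probability at least $1-\delta$,*
$$\xi\|V^\pi-\hat f\|^2\le\mathcal B(\hat f)\le\inf_{f\in\mathcal F}\mathcal B(f)+c\,T_0^2\Big(\frac\kappa\xi+\frac\lambda\beta\Big)\omega^\beta .$$
*One may always take $\beta=\frac14\sqrt{\xi/\kappa}$ and $\lambda=\xi/2$. The last term is then at most $cR^2(\kappa/\xi)^3\omega^\beta$.*

**Proof** We have $T\ge T_0\ge R$, $T^2\omega=T_0^2\omega^\beta$ and $(T_0/T)^\theta=\omega^\beta$. Combine Lemmas 1 and 3. The first inequality follows from Assumption 1, and the last claim from Lemma 4. ∎

### 3.3 Minimax Rates under the Stationary Distribution

We now show that Theorem 5 gives the best possible exponent. An *estimator* knows $\mathcal X,\mathcal F,\gamma$ and $R$, and receives $n$ i.i.d. states from $\mu$. It may make any finite number of adaptive calls to the generative model, at arbitrary states. It then returns a measurable function $\hat f$, which need not belong to $\mathcal F$. For $A\ge1$, let
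$$\mathcal E_A(n,d)=\sup_{\mathcal X,\mathcal F}\ \inf_{\hat f}\ \sup_{P,r,\mu}\Big\{\mathbb E\,\mathcal B(\hat f)-A\inf_{f\in\mathcal F}\mathcal B(f)\Big\},$$
where $\mathcal F$ is spanned by $d$ features, $|r|\le R$, $\mu P=\mu$ and $\mathcal F\subset L^2(\mu)$. By scaling, $\mathcal E_A$ is proportional to $R^2$.

**The exponent.** Define
$$\Lambda_\gamma(\beta)=\inf\,\mathbb E\Big[\big(1-\gamma W^{[1-\beta]}\big)\big(1-\gamma W'^{[1+\beta]}\big)\Big],\qquad \beta_\gamma=\sup\{\beta\in[0,1):\Lambda_\gamma(\beta)>0\}. \tag{3}$$
The infimum is over finitely valued random variables $(I,W,W')$ such that $W,W'$ are real, i.i.d. given $I$, and $\mathbb EW^2\le1$. The next lemma is proved in Appendix B.

**Lemma 6** *$\Lambda_\gamma(\beta)$ is the infimum of $\lambda_\beta(P,\mu)$ over all stationary pairs $(P,\mu)$, and also over those with finitely many states. It is positive for $\beta<\beta_\gamma$ and negative for $\beta_\gamma<\beta<1$.*

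**Reduction to functions of one variable.** A *block* is a finite Markov chain $Q$ with a stationary distribution $\nu$, a reward $|r|\le R$, and an injective real function $v$ on its states. Within a block, $L=I-\gamma Q$. For a random block with $\mathbb E\|v\|_\nu^2<\infty$ and a measurable $g:\mathbb R\to\mathbb R$, put
$$b(g)=\mathbb E\|L(g\circ v)-r\|_\nu^2 .$$
Let $b_*$ be the infimum of $b$. Let $b_T$ be its infimum over those $g$ with $g(t)=g(-t)$ for all $|t|>T$. The next lemma is proved in Appendix C.

**Lemma 7** *Let $d\ge2$ and $T\ge0$. If $\Pr(\max|v|>T)\le(d-1)/(2n)$, then*
$$\mathcal E_A(n,d)\ge\tfrac12(b_*+b_T)-A\,b(\mathrm{id}).$$

We can now prove the main result.

**Theorem 8** *For every $\gamma\in(0,1)$ and $\eta>0$ there are positive constants $C_1,C_2$, depending only on $\gamma$ and $\eta$, such that for all $n\ge d\ge2$,*
$$C_1R^2(d/n)^{\beta_\gamma+\eta}\le\mathcal E_1(n,d)\le C_2R^2(d/n)^{\beta_\gamma-\eta}.$$
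*The upper bound is attained with two next states per sampled state.*

**Proof** *Upper bound.* Lemmas 4 and 6 give $\beta_\gamma>0$. Choose a positive $\beta\in(\beta_\gamma-\eta,\beta_\gamma)$, and apply Theorem 5 with $\lambda=\Lambda_\gamma(\beta)$ and $\delta=d/(en)$. Since always $\mathcal B(\hat f)\le9T^2$, the failure event contributes at most $9T^2\omega$ to the expectation. If $\omega>1$, return $0$ instead. In both cases the expected excess is $O(R^2\omega^\beta)$, and $\omega\le2(d/n)\log(en/d)$.

*Lower bound when $\beta_\gamma=1$.* Take a block with one state and $r=hv$. Let $v=\pm V_{\max}$ with probability $(d-1)/(4n)$ each, and $v=0$ otherwise. Lemma 7 with $T=0$ gives $\mathcal E_1\ge R^2(d-1)/(4n)$.

*Lower bound when $\beta_\gamma<1$.* Fix $\beta\in(\beta_\gamma,1)$ with $\beta\le\beta_\gamma+\eta$. We construct a random block with bounded rewards in which the identity minimizes $b$ although $v$ has a heavy tail.

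By Lemma 6 there are a finite stationary chain $(Q,\nu)$ with $\nu>0$ and a function $u$ such that $\langle Lu,Lu^{[p-1]}\rangle_\nu<0$. After a small perturbation, $u$ is injective and nowhere zero. Add an isolated absorbing state carrying a new nonzero value of $u$. Its contribution to the inner product is positive, so its mass can be chosen to make the total zero. Rescale so that $\max|u|=1$. With $a=L^*Lu$, we obtain
$$\sum_z\nu(z)\,a(z)\,u(z)^{[p-1]}=0. \tag{4}$$

Let $S$ have density $\frac p2|s|^{-p-1}$ on $\{|s|\ge1\}$, let $Z\sim\nu$ be independent of $S$, and put $U=Su(Z)$. Since $p>2$, $\mathbb ES^2<\infty$. The joint density of $(Z,U)$ at $(z,t)$ is
$$\tfrac p2|t|^{-p-1}\,\nu(z)|u(z)|^p\,\mathbf 1\{|t|\ge|u(z)|\}. \tag{5}$$
Define
$$\chi(t)=\mathbb E[Sa(Z)\mid U=t]=t\,\mathbb E[a(Z)/u(Z)\mid U=t].$$
By (4) and (5), $\chi(t)=0$ for $|t|\ge1$. Hence $|\chi|\le\max|a/u|$.

The random block is the chain $(Q,\nu)$ with
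$$v=Su,\qquad r=(L^*)^{-1}(\chi\circ v).$$
The adjoint of $Q$ is a Markov kernel, so $|r|\le\max|a/u|/h$. This bound does not depend on $n$ or $d$, and by scaling we may take it as $R$.

Let $g=\mathrm{id}+e$ with $\mathbb Ee(U)^2<\infty$ (otherwise $b(g)=\infty$). The cross term in $b(g)$ vanishes, because
$$\mathbb E\langle Lv-r,L(e\circ v)\rangle_\nu=\mathbb E\big[(Sa(Z)-\chi(U))\,e(U)\big]=0 .$$
Thus $b(g)\ge b(\mathrm{id})+h^2\,\mathbb E(g(U)-U)^2$, and $b_*=b(\mathrm{id})$. Since $U$ is symmetric, for $T\ge1$ we get
$$b_T-b(\mathrm{id})\ge h^2\,\mathbb E\big[U^2\mathbf 1\{|U|>T\}\big]=\frac{h^2}{\beta}\,\mathbb E|u(Z)|^p\;T^{2-p}.$$
Finally, $\Pr(\max|v|>T)=T^{-p}$. Lemma 7 applies with $T^p=2n/(d-1)$, and then $T^{2-p}=((d-1)/(2n))^\beta$. ∎

The next theorem describes the exponent. Its proof is in Appendix D.

**Theorem 9** *We have $\beta_\gamma=1$ if and only if $\gamma\le\sqrt2-1$. As $\gamma\to1$,*
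$$\beta_\gamma\sim\frac{\sqrt{2(1-\gamma)}}{c_0},\qquad c_0=\sup\Big\{\frac{|\mathbb E[W\log|W|]|}{\sqrt{\operatorname{Var}W}}:\ \mathbb EW=1\Big\},$$
*where $W$ ranges over nonconstant, finitely valued real random variables. Numerically, $c_0\approx1.004$.*

The regression bound of Györfi et al. (2002) has a factor $8$ in front of the approximation error. We now determine the corresponding factor for the Bellman residual.

**Theorem 10** *Let $n\ge d\ge2$ and $J=1+\lceil\log_4(n/(d-1))\rceil$.*

*(i) If $A\ge6/h$, then $\mathcal E_A(n,d)\le cR^2h^{-4}\,(d/n)\log(en/d)$.*

*(ii) If $1\le A\le1/(216hJ^2)$, then $\mathcal E_A(n,d)\ge R^2h/(48J)$.*

**Proof** Part (i) follows from Lemmas 1 and 2(i), with $T=V_{\max}$ and $\delta=d/(en)$.

For (ii), let $R=1$ and $m=\lceil1/h\rceil$. Consider the chain on $\{-m,\dots,m\}$ in which each nonzero state moves one step towards $0$, and $0$ jumps to $\pm m$ with equal probabilities. The stationary mass of $0$ is $1/(m+1)\ge h/3$. The function $u(z)=1+z/m$ satisfies $|Lu|\le1/m+2h\le3h$.

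For $0\le k<J$, with probability $4^{-k}/2$ the random block is this chain, with $r=0$ and $v=\pm2^ku$ for a uniform sign. With the remaining probability, which is at least $1/3$, it has two states, uniform transitions, and $r=v$ taking the values $1$ and $-1$. Then $b(\mathrm{id})\le\frac92Jh^2$. For $T=2^{J-1}$,
$$\Pr(\max|v|>T)=4^{1-J}/2\le(d-1)/(2n).$$

The functional $b$ is convex and is unchanged when $g(t)$ is replaced by $-g(-t)$. Passing to the odd part $g_o$ of $g$ therefore does not increase it. Put $y_k=2^{-k}g_o(2^k)$. Keeping only the two-state block and the states $z=0$ gives
$$b(g)\ge\frac h6\Big[(1-y_0)^2+\sum_{k<J}(y_k-\gamma y_{k+1})^2\Big].$$
If $g$ is even outside $[-T,T]$, then $y_J=0$, and so $1=(1-y_0)+\sum_{k<J}\gamma^k(y_k-\gamma y_{k+1})$. By the Cauchy–Schwarz inequality, $b_T\ge h/(6(J+1))$. Lemma 7 now gives $\mathcal E_A\ge h/(24J)-\frac92AJh^2\ge h/(48J)$. ∎

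**Remark 1** When $n/d$ is polynomial in $1/h$, the two thresholds on $A$ differ by a factor $O(\log^2(1/h))$. For any fixed $A$, part (ii) shows that $\mathcal E_A\le R^2h^{3/2}/4$ requires $n/d$ to be exponential in $1/\sqrt{Ah}$.

**Remark 2** For $\gamma<\sqrt2-1$, hard truncation at a suitable level never increases the residual (Lemma 2). For $\gamma>\sqrt2-1$, no truncation of any shape or level has this property for all stationary chains, since Lemma 1 would then contradict Theorems 8 and 9.

**Remark 3** In every instance used in the lower bounds, $\mu$ has finite support and $C^\pi(\mu)=1$. The slow rates are caused by the tails of the features. In particular, for $\gamma$ near $1$, no estimator can keep the $1/\sqrt n$ rate of Maillard et al. with a constant that depends on the features only through $d$.

## 4. Distribution-Free Bellman Residual Minimization for Policy Iteration

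Suppose that Assumption 1 holds for all deterministic policies, with the same $\mu$, $\kappa$ and $\xi$. Start from any policy $\pi_1$. At iteration $k$, compute $V_k=\hat f$ for $\pi_k$ from fresh data, using Theorem 5 with $\beta=\frac14\sqrt{\xi/\kappa}$, $\lambda=\xi/2$ and confidence parameter $\delta/K$. Let $\pi_{k+1}$ be greedy with respect to $V_k$.

For a distribution $\rho$, let $\kappa_m$ be the smallest constant such that $\rho P_1\cdots P_m\le\kappa_m\mu$ for all policy kernels $P_1,\dots,P_m$. Following Antos et al. (2008), put $C_{\rho,\mu}=h^2\sum_{m\ge1}m\gamma^{m-1}\kappa_m$. Write $\omega_K$ for $\omega$ with $\delta$ replaced by $\delta/K$.

**Theorem 11** *If $\omega_K\le1$, then with probability at least $1-\delta$,*
$$\|V^*-V^{\pi_{K+1}}\|_{L^2(\rho)}\le\frac{2\gamma\sqrt{C_{\rho,\mu}}}{h^2}\Big[\max_{k\le K}\inf_{f\in\mathcal F}\mathcal B^{\pi_k}(f)+cR^2\Big(\frac\kappa\xi\Big)^3\omega_K^\beta\Big]^{1/2}+2\gamma^KV_{\max}.$$

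**Proof** We use the error propagation argument of Munos (2003). Let $e_k=V_k-\mathcal T^{\pi_k}V_k$. Then $V_k-V^{\pi_k}=(I-\gamma P^{\pi_k})^{-1}e_k$. Greediness gives
$$V_k-V^{\pi_{k+1}}\le(I-\gamma P^{\pi_{k+1}})^{-1}e_k,\qquad V^*-V^{\pi_{k+1}}\le\gamma P^{\pi^*}(V^*-V_k)+\gamma P^{\pi_{k+1}}(V_k-V^{\pi_{k+1}}).$$
Hence
$$V^*-V^{\pi_{k+1}}\le\gamma P^{\pi^*}(V^*-V^{\pi_k})+\gamma\big[P^{\pi_{k+1}}(I-\gamma P^{\pi_{k+1}})^{-1}+P^{\pi^*}(I-\gamma P^{\pi_k})^{-1}\big]|e_k| .$$
Iterate this inequality and expand the inverses. Besides a term bounded by $2\gamma^KV_{\max}$, there are, for each $m\ge1$, at most $2m$ terms of the form $\gamma^mP_1\cdots P_m|e_k|$. Each has $L^2(\rho)$-norm at most $\gamma^m\sqrt{\kappa_m}\|e_k\|$. By the Cauchy–Schwarz inequality, $\sum_m m\gamma^m\sqrt{\kappa_m}\le\gamma\sqrt{C_{\rho,\mu}}/h^2$. Theorem 5, applied conditionally on $\pi_k$, and a union bound finish the proof. ∎

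## 5. Conclusion and comparison with LSTD

The Bellman residual can be minimized without assumptions on the features, but the best exponent decays as $\sqrt{1-\gamma}$.

The obstruction has no counterpart in the equations of least-squares temporal differences (LSTD; see Lazaric et al., 2010). Those equations involve $L$, and under a stationary distribution Hölder's inequality gives $\langle Lf,f^{[p-1]}\rangle\ge h\|f\|_p^p$ for every $p$. The normal equations of BRM involve $L^*L$, for which positivity can fail once $p>2/(1-\beta_\gamma)$. The proof of Theorem 8 shows the consequence: with bounded rewards, the residual minimizer among all functions of a feature can have a Pareto tail of any such index $p$. This resembles the limited higher integrability found by Meyers (1963) for elliptic equations.

Our results have some limitations. Objective (1) is not convex, and we make no computational claim. The lower bounds concern the residual rather than the distance to $V^\pi$, and they use the fact that $\mu$ is accessible only through samples. We have not determined the optimal exponent for non-stationary $\mu$.

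## Appendix A. Proof of Lemma 1

**Step 1: State a uniform Bernstein inequality.** Write $\mathbb E_n$ for the sample average and $|\zeta|_2=(\mathbb E\zeta^2)^{1/2}$. Let $\mathcal H$ be a countable class of functions bounded by $B$. Suppose that, under every probability measure, its $L^2$ covering number at radius $\epsilon B$ is at most $(c/\epsilon)^{cd}$ for $0<\epsilon\le1$. If $\sup_{\mathcal H}|\zeta|_2\le\sigma\le B$, then with probability at least $1-e^{-x}$,
$$\sup_{\zeta\in\mathcal H}|\mathbb E_n\zeta-\mathbb E\zeta|\le c(\sigma\sqrt w+Bw),\qquad w=\frac{d\log(eB/\sigma)+x}{n}.$$
This is Corollary 5.1 of Chernozhukov et al. (2014) combined with the inequality of Bousquet (2002).

Apply it to the subclasses with $|\zeta|_2\le2^{-j}B$, for $0\le j\le\lceil\log_2\sqrt{n/d}\rceil$. A union bound shows that, with probability at least $1-\delta/2$,
$$|\mathbb E_n\zeta-\mathbb E\zeta|\le c\big(|\zeta|_2\sqrt\omega+B\omega\big)\quad\text{for all }\zeta\in\mathcal H. \tag{6}$$

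**Step 2: Apply it to the losses.** Since $\tau$ is monotone, $\mathcal G$ has pseudo-dimension at most $d$. Its $L^2$ covering numbers at radius $\epsilon T$ are therefore at most $(c/\epsilon)^{cd}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

Let $\ell_g=Z_gZ'_g$, where $Z_g=g(X)-\gamma g(Y)-r(X)$ and $Z'_g$ uses $Y'$. We have $|Z_g|\le3T$ and $|Z_g-Z_{g'}|_2\le2\sqrt\kappa\|g-g'\|$. Hence
$$|\ell_g-\ell_{g'}|_2\le12T\sqrt\kappa\,\|g-g'\|,\qquad |(g-g')^2(X)|_2\le2T\|g-g'\|.$$
Both $\ell_g-\ell_{g'}$ and $(g-g')^2(X)$ are $cT$-Lipschitz functions of the values of $g,g'$ at $X,Y,Y'$. So (6) applies to both classes, with $B=18T^2$. With probability at least $1-\delta$ and $\Delta=c\kappa T^2\omega/\xi$, all $g,g'\in\mathcal G$ then satisfy
$$\mathcal B(g)-\mathcal B(g')\le\mathcal B_n(g)-\mathcal B_n(g')+\tfrac\xi{16}\|g-g'\|^2+\Delta,$$
$$\big|\|g-g'\|_n^2-\|g-g'\|^2\big|\le\tfrac12\|g-g'\|^2+\Delta .$$

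**Step 3: Use the optimality of the pair.** Fix $g\in\mathcal G$. Compare $(\hat g_1,\hat g_2)$ in (1) with $(\hat g_1,g)$ and with $(g,\hat g_2)$, and add the two inequalities:
$$\sum_{i=1}^2\big[\mathcal B_n(\hat g_i)-\mathcal B_n(g)\big]\le\frac\xi4\|\hat g_1-\hat g_2\|_n^2-\frac\xi8\sum_{i=1}^2\|\hat g_i-g\|_n^2+\frac{2T^2}{n}.$$
By Step 2,
$$\mathcal B(\hat g_1)+\mathcal B(\hat g_2)-2\mathcal B(g)\le\tfrac{3\xi}{8}\|\hat g_1-\hat g_2\|^2+c\Delta.$$
The parallelogram identity and Assumption 1 give $2\mathcal B(\hat f)\le\mathcal B(\hat g_1)+\mathcal B(\hat g_2)-\frac\xi2\|\hat g_1-\hat g_2\|^2$. Thus $\mathcal B(\hat f)\le\mathcal B(g)+c\Delta$. Dominated convergence extends the comparison from rational to real parameters. ∎

## Appendix B. Proof of Lemma 6

**Step 1: Reduce to finite chains.** Let $(P,\mu)$ be stationary. Let $E_k$ be the conditional expectations onto increasing finite partitions that generate the Borel sets. Then $P_k=E_kPE_k$ defines a finite stationary chain on the cells of positive mass. The $P_k$ are contractions that converge strongly to $P$ on every $L^q(\mu)$, $1\le q<\infty$.

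For $F\in L^2(\mu)$, we have $(E_kF)^{[1\pm\beta]}\to F^{[1\pm\beta]}$ in $L^{2/(1\pm\beta)}(\mu)$. The ratio in (2) for $(P_k,E_kF)$ therefore converges to the ratio for $(P,F)$.

**Step 2: Pass from a chain to (3).** In a finite chain we may assume, by continuity, that $F$ is nowhere zero. Draw $I$ from $F^2\mu/\|F\|^2$, draw two independent next states $Y,Y'$, and set $W=F(Y)/F(I)$ and $W'=F(Y')/F(I)$. Stationarity gives $\mathbb EW^2=1$, and the expectation in (3) equals the ratio in (2). Hence $\lambda_\beta(P,\mu)\ge\Lambda_\gamma(\beta)$.

**Step 3: Pass from (3) to a chain.** Let $(I,W,W')$ be admissible in (3), with value $\Gamma$. Rounding $|W|$ and $|W'|$ down to integer powers of some $q>1$ preserves admissibility, and changes $\Gamma$ arbitrarily little when $q$ is near $1$. So assume that every nonzero value of $|W|$ is such a power.

For $\varepsilon=\pm1$ and $1\le k\le M$, create states $(i,\varepsilon,k)$ with weight $\frac12\Pr(I=i)q^{-2k}$ and $F=\varepsilon q^k$. Add a state $o$ with a large weight $w$ and $F(o)=0$.

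From $(i,\varepsilon,k)$, draw $W$ given $I=i$. If $\varepsilon q^kW=\varepsilon'q^{k'}$ with $1\le k'\le M$, move to $(i',\varepsilon',k')$, where $i'$ is a fresh copy of $I$. Otherwise move to $o$. The resulting flow into any state other than $o$ is at most its weight times $\mathbb EW^2\le1$. Let $o$ move to each such state with probability equal to the deficit divided by $w$, and stay in place otherwise. The weights are then stationary.

The ratio in (2) does not depend on the normalization of the weights, and its denominator is $M$. Each level $k$ contributes exactly $\Gamma$ to the numerator, except for levels near the two ends, whose number and contributions are bounded independently of $M$. For fixed $M$, the state $o$ contributes $O(1/w)$. Letting $w\to\infty$ and then $M\to\infty$, the ratio tends to $\Gamma$.

**Step 4: Prove concavity.** In a finite chain with $\mu>0$, let $f_t=e^{-tL^*L}f$. Then $\frac d{dt}\|f_t\|_p^p=-p\langle Lf_t,Lf_t^{[p-1]}\rangle$, and consequently
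$$\lambda_\beta(P,\mu)=\inf_{t>0}\Big(-\frac1t\log\|e^{-tL^*L}\|_{p\to p}\Big).$$
By the Riesz–Thorin theorem, the logarithm of this operator norm is convex in $1/p=(1-\beta)/2$. Thus $\Lambda_\gamma$ is an infimum of concave functions, and so is concave. Since $\Lambda_\gamma(0)=h^2>0$, the inequality $\Lambda_\gamma(\beta)\ge0$ implies that $\Lambda_\gamma>0$ on $[0,\beta)$. Both sign claims follow. ∎

## Appendix C. Proof of Lemma 7

The construction uses many states that the features do not distinguish, a device also used by Duan et al. (2021).

**Step 1: Build a random instance.** Let $D=d-1$ and $\mathcal X=\mathbb R\times\{1,\dots,D\}\times[0,1]$. At a state $(t,i,a)$, the $d$ features are
$$t\,\mathbf 1\{|t|\le T\}\qquad\text{and}\qquad t\,\mathbf 1\{|t|>T,\ i=i'\},\quad 1\le i'\le D.$$
For a sign $\varepsilon$, let $\iota_\varepsilon(t)=t$ if $|t|\le T$, and $\iota_\varepsilon(t)=\varepsilon t$ otherwise. This map is an involution.

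Fix $N>n$. Independently draw a uniform sign $\varepsilon_i$ for each group $i\le D$, and a block and a uniform address $a_{ij}\in[0,1]$ for each $i\le D$ and $j\le N$. Place state $z$ of block $(i,j)$ at
$$\big(\iota_{\varepsilon_i}(v_{ij}(z)),\,i,\,a_{ij}\big),$$
and give it $\mu$-mass $\nu_{ij}(z)/(DN)$. All other states are absorbing, with zero reward and zero mass. Then $\mu$ is stationary.

The function $(t,i,a)\mapsto\iota_{\varepsilon_i}(t)$ belongs to $\mathcal F$ and equals $v_{ij}$ on block $(i,j)$. Hence $\mathbb E\inf_{\mathcal F}\mathcal B\le b(\mathrm{id})$.

**Step 2: Describe what the estimator sees.** Call a block *drawn* if it contains one of the $n$ sampled states. Call a group *revealed* if one of its drawn blocks has $\max|v|>T$. The indices of the drawn blocks are independent of their contents, so each group is revealed with probability at most $(n/D)\cdot D/(2n)=1/2$.

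Let $\mathcal I$ consist of the sampled states, the indices, addresses and contents of the drawn blocks, the signs of the revealed groups, and the random seeds of the estimator and the generative model. Given $\mathcal I$, the other blocks, addresses and signs remain independent, with their original laws.

Run the estimator, answering every query outside the drawn blocks as for an absorbing state with zero reward. This run is determined by $\mathcal I$, and almost surely its queries miss all the other addresses. It therefore coincides with the true run. So $\hat f$ is almost surely a function of $\mathcal I$.

**Step 3: Bound the residual on the other blocks.** Fix a block $(i,j)$ that is not drawn. Condition on $\mathcal I$ and $a_{ij}$, and put $g=\hat f(\cdot,i,a_{ij})$. Given also $\varepsilon_i$, the expected residual of $\hat f$ on this block is $b(g\circ\iota_{\varepsilon_i})\ge b_*$. If group $i$ is not revealed, averaging over $\varepsilon_i$ and using convexity gives at least
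$$b\big(\tfrac12(g+g\circ\iota_{-1})\big)\ge b_T .$$
Every group has at least $N-n$ blocks that are not drawn, and $b_T\ge b_*\ge0$. Hence $\mathbb E\mathcal B(\hat f)\ge(1-n/N)(b_*+b_T)/2$. A supremum over instances is at least an average, and $(\mathcal X,\mathcal F)$ does not depend on $N$. Letting $N\to\infty$ concludes the proof. ∎

## Appendix D. Proof of Theorem 9

**Step 1: Locate the threshold.** Expanding (2) and applying Hölder's inequality gives $\Lambda_\gamma\ge1-2\gamma-\gamma^2$. By Lemma 6, $\beta_\gamma=1$ when $\gamma\le\sqrt2-1$.

For the converse, let $I$ take two values. With probability $1-\eta$, $W$ is the constant $\sqrt\eta$. With probability $\eta$, the conditional law of $W$ puts mass $1-\eta$ on $-\sqrt\eta$ and mass $\eta$ on $\sqrt{1-\eta}/\eta$. Then $\mathbb EW^2\le1$. As $\beta\to1$, the expectation in (3) tends to
$$(1-\eta)(1-\gamma)(1-\gamma\eta)+\big(1+\gamma(1-2\eta)\big)\big(\eta-\gamma(1-\eta)(1-\eta^2)\big).$$
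As $\eta\to0$ this tends to $1-2\gamma-\gamma^2$. So $\beta_\gamma<1$ when $\gamma>\sqrt2-1$.

**Step 2: Expand the signed moments.** Consider a single finitely valued $W$ with mean $m$, variance $\sigma^2$ and $w=(\mathbb EW^2)^{1/2}$. Let $\psi(t)=t\log|t|$ and $\Omega=\mathbb E\psi(W)-\psi(m)$. Multiplying $W$ by a real number multiplies $\Omega$ by the same number. By this and continuity, $c_0=\sup|\Omega|/\sigma$ over all nonconstant $W$.

We estimate $\Omega$ by the commutator argument of Rochberg and Weiss (1983). Suppose first that $w=1$. The analytic function $H(z)=\mathbb EW^{[1+z]}-m^{[1+z]}$ has $H(0)=0$ and $H'(0)=\Omega$. It satisfies $|H(z)|\le c\sigma$ for $|z|\le1/2$. Indeed, $|H|\le2$, which suffices if $\sigma\ge1/2$. Otherwise $1/2\le|m|\le1$, and $|t^{[1+z]}-m^{[1+z]}|\le c(|t-m|+|t-m|^2)$ for all real $t$.

Cauchy's estimates and homogeneity now show that $c_0<\infty$ and that, for all $w>0$ and $\beta\le1/4$,
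$$\mathbb EW^{[1\pm\beta]}=m^{[1\pm\beta]}+w^{\pm\beta}\big(\pm\beta\Omega+O(\beta^2\sigma)\big). \tag{7}$$

Set $\beta=a\sqrt h$ with $a>0$ fixed, and let $h\to0$. All error terms below are uniform in $W$. Write $x_\pm=1-\gamma\mathbb EW^{[1\pm\beta]}$ and $y=1-m$. The expectation in (3) is the average of $x_+x_-$ over the conditional laws given $I$.

Suppose $1/2\le w\le\beta^{-2}$. Then $w^{\pm\beta}=1+o(1)$ and $1-m^{[1\pm\beta]}=(1+o(1))y$. The second estimate follows from the mean value theorem for $m\in[1/2,2]$, and from $m^{[1\pm\beta]}-m=o(1+|m|)$ for the other $m$. By (7), $x_\pm=h+y\mp\beta\Omega+o(|y|+\beta\sigma)$. Therefore
$$x_+x_-=(h+y)^2-a^2h\,\Omega^2+o(h^2+y^2+h\sigma^2). \tag{8}$$

**Step 3: Bound $\beta_\gamma$ from above.** Suppose $a^2c_0^2>2$, and fix a law with mean $1$ and $a^2\Omega^2>2\sigma^2$. Let $I$ select this law with probability $(1-\gamma^2)/(1+\sigma^2-\gamma^2)\sim2h/\sigma^2$, and the constant $W=\gamma$ otherwise. The overall second moment is $1$. By (8), the expectation in (3) is
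$$\big(4-2a^2\Omega^2/\sigma^2+o(1)\big)h^2<0.$$
Hence $\beta_\gamma\le a\sqrt h$ for small $h$.

**Step 4: Bound $\beta_\gamma$ from below.** Suppose $a^2c_0^2<2$, and fix $k\in(a^2c_0^2,2)$. We claim that, for small $h$, every $W$ satisfies
$$x_+x_-+kh(w^2-1)\ge0. \tag{9}$$

If $w<1/2$, then $x_\pm\ge1-w^{1\pm\beta}\ge1/4$, and (9) holds.

If $1/2\le w\le\beta^{-2}$, use (8) and $w^2-1\ge\sigma^2-2y$. The left side of (9) is at least
$$h^2+2(1-k)hy+y^2+(k-a^2c_0^2)h\sigma^2-o(h^2+y^2+h\sigma^2).$$
This is nonnegative for small $h$, because $|1-k|<1$.

If $w>\beta^{-2}$, put $\bar m=m/w$. We have $w^{-1\mp\beta}=o(\beta)$ and $\bar m^{[1\pm\beta]}-\bar m=O(\beta|\bar m|^{1/2})=o(\beta+|\bar m|)$. By (7),
$$-x_\pm/w^{1\pm\beta}=\bar m\pm\beta\Omega/w+o(\beta+|\bar m|).$$
Thus $x_+x_-\ge-(a^2c_0^2+o(1))hw^2$, and (9) holds again.

Averaging (9) over $I$ gives $\Lambda_\gamma(a\sqrt h)\ge0$. By Lemma 6, $\beta_\gamma\ge a\sqrt h$ for small $h$. Together with Step 3, this proves the asymptotic formula.

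**Step 5: Evaluate $c_0$.** Let $s>0$ solve $s\tanh s=1$, and put $\ell=1/\sinh s$. For all real $t$,
$$\psi(t)\le\ell+t+\tfrac\ell2(t-e^s)(t+e^{-s}).$$
To see this, note that the difference between the left and right sides vanishes, with its derivative, at $-e^{-s}$ and at $e^s$. Its second derivative is $1/t-\ell$. It is therefore concave and nonpositive on $(-\infty,0]$ and on $[\sinh s,\infty)$. It is convex in between, and hence nonpositive there too.

Any nonconstant $W$ can be multiplied by a positive constant so that $\sigma^2=(e^s-m)(m+e^{-s})$. Then $\mathbb E\psi(W)\le\ell+m$, with equality for the law of mean $m$ on $\{-e^{-s},e^s\}$. Changing the sign of $W$ changes the sign of $\Omega$, so
$$c_0=\sup_{-e^{-s}<m<e^s}\frac{\ell+m-m\log|m|}{\sqrt{(e^s-m)(m+e^{-s})}}.$$
Numerically, this one-dimensional supremum is about $1.004$, attained near $m=0.52$. This gives $\sqrt2/c_0\approx1.408$. ∎
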